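\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[The Lagrangian gap for a polynomial]
{The Lagrangian gap for a polynomial on a product of hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a product of $m\ge 2$ hyperellipsoids of even degree $d$. Ghasemi and Marshall \cite{GM} bound a polynomial on $K$ by removing the constraints with Lagrange multipliers and then applying geometric programming. We determine how much is lost in the first of these two steps. For polynomials of degree at most $k$, where $2\le k\le d$, the worst relative error of the Lagrangian bound has order $m^{(k-2)/d}$, whatever the dimensions of the factors. For the worst compact set defined by $m$ convex forms of degree $d$ the order is $m^{(k-2)/d}\log m$. These statements extend Grothendieck's inequality and the theorem of Nemirovski, Roos and Terlaky to higher degree. On a product we also find the order of convergence, jointly in $m$ and in the degree $r$ of the certificate, when each multiplier is a sum of squares in the variables of its own factor and $r\ge k$ is a multiple of $d$. Finally, we allow arbitrary nonnegative multipliers in all the variables. For each fixed $r$, the worst relative error for polynomials of degree five still grows at least like a power of $m$, even on the hypercube.
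\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ be an even integer and let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$ into nonempty blocks. Put $h_j:=\sum_{i\in I_j}x_i^d$, $g_j:=1-h_j$ and
\[
K:=\{x\in\R^n : g_j(x)\ge0,\ j=1,\dots,m\}.
\]
After a rescaling of the variables, every product of hyperellipsoids in the sense of \cite{GM} has this form. When $m=n$ it is the hypercube. For $f\in\R[x]$, write $f_*$ and $f^*$ for the minimum and the maximum of $f$ on $K$. For a multiple $r$ of $d$ with $r\ge\deg f$, let
\[
L_r(f):=\sup_{\sigma_1,\dots,\sigma_m}\ \inf_{x\in\R^n}\Big(f(x)-\sum_{j=1}^m\sigma_j(x)g_j(x)\Big).
\]
Here $\sigma_j$ runs through the sums of squares in the variables $x_i$, $i\in I_j$, with $\deg(\sigma_jg_j)\le r$. Multipliers of this kind occur in the generalized Lagrangian duals of Kim, Kojima and Waki \cite{KKW}. Define $L_r^+(f)$ in the same way, but let $\sigma_j$ be any polynomial in all $n$ variables which is nonnegative on $\R^n$ and satisfies the degree bound. Then $L_r(f)\le L_r^+(f)\le f_*$. For $r=d$ the multipliers are constants, and we get the ordinary Lagrangian bound. For nonconstant $f$ the \emph{relative error} is
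\[
R_r(f):=\frac{-L_r(-f)-L_r(f)}{f^*-f_*}\ge1,
\]
and $R_r^+(f)$ is defined likewise.

For $\deg f\le d$, Ghasemi and Marshall \cite{GM}, building on \cite{GLM} and \cite{GM0}, compute a lower bound $s(f,\mathbf g)$ for $f_*$ by geometric programming. See \cite{DIW} and \cite{GM1} for other constraints. They compare it with Lasserre's semidefinite bounds $f^{(r)}_{\operatorname{sos},\mathbf g}$ \cite{Las}, and their experiments raise the question of how the quality of such bounds depends on $m$. One has
\[
s(f,\mathbf g)\le f^{(d)}_{\operatorname{sos},\mathbf g}\le L_d(f),\qquad f^{(r)}_{\operatorname{sos},\mathbf g}\le L_r^+(f).
\]
Each of these methods thus has two sources of error. It replaces the constraints by multipliers, and it replaces nonnegativity on $\R^n$ by a tractable sufficient condition. Our subject is the first error, which no improvement in certificates of global nonnegativity can reduce.

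For quadratics with $r=d=2$ this error is well understood. On a product of ellipsoids it is bounded by an absolute constant, by Grothendieck's inequality; see \cite{Nes} and \cite{Pis}. On an intersection of $m$ concentric ellipsoids its worst order is $\log m$, by the theorem of Nemirovski, Roos and Terlaky \cite{NRT}.

Less is known in higher degree. That the error can be unbounded follows from a result in Banach space theory, the existence of polynomials which are not dominated; see \cite{BPR}. Exact S-lemmas in higher degree are studied in \cite{Juk}. The algorithms in \cite{HLZ} for forms under quadratic constraints have ratios which depend on $n$. Work on convergence rates of Lasserre's hierarchy, such as \cite{BS} and \cite{Blo}, is mainly concerned with $r\to\infty$ on a fixed set. Lower bounds in high dimension, such as \cite{Gri}, are strong, but they are specific to sums of squares.

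Theorem \ref{product} below determines the worst value of $R_r(f)$ over $\deg f\le k$, for $2\le k\le r$ and every partition with $m\ge2$. Up to constants depending only on $k$ and $d$, the worst value of $R_r(f)-1$ is $r^{-2}$ if $k=2$. If $k\ge3$, it is $m^{(k-2)/r}$ for $r\le\log m$ and $(\log m/r)^2$ for $r\ge\log m$.

For example, if $f$ is a quartic form with $|f|\le1$ on $[-1,1]^n$, then $|f(x)|\le\sum_i\lambda_ix_i^4$ on $\R^n$ for some $\lambda_i\ge0$ with $\sum_i\lambda_i=O(\sqrt n)$. The order $\sqrt n$ is best possible. The obvious estimate gives $n$.

Theorem \ref{dense} concerns $L_r^+$. For fixed $r\ge5$ and large $m$, every product of $m$ hyperellipsoids carries a polynomial of degree five whose relative error is at least a positive power of $m$. Moreover, if $k>d\ge4$, then degree $r$ of order $\log m$ is necessary and sufficient for bounded relative error on all such products. Theorem \ref{convex} drops the product structure. For constant multipliers, $m$ convex forms of degree $d$ and $2\le k\le d$, it gives the sharp order $m^{(k-2)/d}\log m$.

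Our lower estimates for the error apply to every method which uses multipliers of the stated kind. Our upper estimates do not include the second source of error, and we do not claim that $L_r(f)$ can be computed efficiently.

\section{The dual problem}

Throughout, $m\ge2$, $t:=r/d$, and $c,C$ are positive constants depending only on $k$ and $d$. Put $\|x\|_j:=h_j(x)^{1/d}$ and $\|x\|:=\max_j\|x\|_j$, so that $K$ is the unit ball of $\|\cdot\|$. The Euclidean norm is written $|x|$. The Chebyshev polynomials of the first and second kind are $T_t$ and $U_t$.

A random vector $X$ in $\R^n$ is called \emph{feasible} if it takes finitely many values and $\E[\sigma_j(X)g_j(X)]\ge0$ for every $j$ and every multiplier $\sigma_j$ allowed in $L_r$.

\begin{lemma}\label{duality}
$L_r(f)=\inf\{\E f(X): X\text{ feasible}\}$.
\end{lemma}

\begin{proof}
The tuples of allowed multipliers form a closed convex cone $\Sigma$ of finite dimension. The number $\E f(X)$ and the functional $\Lambda_X:\sigma\mapsto\E\sum_j\sigma_j(X)g_j(X)$ depend affinely on the law of $X$. Feasibility means that $\Lambda_X\in\Sigma^*$. If $X$ is uniform on a sufficiently large grid in the interior of $K$, then $\Lambda_X$ is strictly positive on $\Sigma\setminus\{0\}$, so it is interior to $\Sigma^*$. Thus Slater's condition holds, and the assertion is the Lagrange duality theorem \cite[Chapter 8]{Lue}.
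\end{proof}

For lower estimates we use the following consequence. For every feasible $X$,
\begin{equation}\label{low}
R_r(f)\ge1+\frac{\E f(X)-f^*}{f^*-f_*},\qquad R_r(f)\ge\frac{\E f(X)}{2\max_K|f|}.
\end{equation}
Only weak duality is needed here. Hence (\ref{low}) also holds for $R_r^+$, provided that $\E[\sigma_j(X)g_j(X)]\ge0$ for all multipliers allowed in $L_r^+$.

For upper estimates we normalize $f$ so that $f_*=-1$ and $f^*=1$. Then
\begin{equation}\label{up}
R_r(f)\le\sup\{|\E f(X)| : X\text{ feasible}\}.
\end{equation}
Let $f=f_0+\dots+f_k$ be the decomposition into forms. Restricting $f$ to lines through the origin shows that $|f_a(x)|\le C\|x\|^a$. We also use the polarization inequality: if a form $F$ of degree $a$ satisfies $|F(x)|\le\|x\|^a$ for some seminorm, then its symmetric multilinear form $B$ satisfies
\begin{equation}\label{polar}
|B(x^1,\dots,x^a)|\le\frac{a^a}{a!}\|x^1\|\cdots\|x^a\|.
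\end{equation}

The polynomials $1+h_j+\dots+h_j^{t-1}$ and $U_{t-1}(\sqrt{h_j})^2$ are allowed multipliers. (The second is a square, or $h_j$ times a square.) Their products with $g_j$ are $1-h_j^t$ and $1-T_t(\sqrt{h_j})^2$. So every feasible $X$ satisfies
\begin{equation}\label{moments}
\E\|X\|_j^r\le1,\qquad \E\,T_t\big(\|X\|_j^{d/2}\big)^2\le1,\qquad j=1,\dots,m.
\end{equation}

We recall the multilinear Grothendieck inequality of Blei \cite{Ble} and Tonge \cite{Ton}, in a form adapted to $K$, together with its short proof. The real Grothendieck constant is denoted by $K_G$.

\begin{thm}\label{BT}
Let $a\ge2$ and let $B$ be an $a$-linear form with $|B|\le1$ on $K^a$. Then, for all finite families of vectors $x_s^b$,
\[
\sum_s|B(x_s^1,\dots,x_s^a)|\le2^{(a-2)/2}K_G\prod_{b=1}^a\max_j\Big(\sum_s\|x_s^b\|_j^2\Big)^{1/2}.
\]
\end{thm}

\begin{proof}
Let $w^b$ be the vector with coordinates $(\sum_s(x^b_{s,i})^2)^{1/2}$. The triangle inequality in $\ell_{d/2}$ gives $\|w^b\|_j^2\le\sum_s\|x^b_s\|_j^2$. The box $\prod_i[-w_i^b,w_i^b]$ lies in $\|w^b\|K$. Rescaling coordinates, we may therefore assume that $K$ is the hypercube and that $\sum_s(x^b_{s,i})^2\le1$ for all $b,i$.

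For $a=2$, absorb the signs of the terms into the $x_s^1$. The assertion is then Grothendieck's inequality \cite{Pis}. For $a>2$, put $c_{is}:=B(e_i,x_s^2,\dots,x_s^a)$. By the inequalities of Cauchy--Schwarz and Khintchine, with independent random signs $\epsilon_s$, the left side is at most
\[
\sum_i\Big(\sum_sc_{is}^2\Big)^{1/2}\le\sqrt2\,\E\sum_i\Big|\sum_s\epsilon_sc_{is}\Big|
\le\sqrt2\max_{\delta\in\{\pm1\}^n}\sum_s|B(\delta,x_s^2,\dots,x_s^a)|.
\]
Now use induction on $a$.
\end{proof}

For $a=2$, probabilities can be absorbed into the vectors. This gives, for finitely supported $Y$ and $Z$,
\begin{equation}\label{groth}
\E|B(Y,Z)|\le K_G\max_j(\E\|Y\|_j^2)^{1/2}\max_j(\E\|Z\|_j^2)^{1/2}.
\end{equation}

\section{Relative error on a product of hyperellipsoids}

\begin{thm}\label{product}
Let $K$ be any product of $m\ge2$ hyperellipsoids of even degree $d$. Let $r$ be a multiple of $d$ and let $2\le k\le r$. Let $R$ be the supremum of $R_r(f)$ over all nonconstant $f$ with $\deg f\le k$. Then $c\,\Phi\le R-1\le C\,\Phi$, where
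\[
\Phi:=\begin{cases}
r^{-2}&\text{if }k=2,\\
m^{(k-2)/r}&\text{if }k\ge3\text{ and }r\le\log m,\\
(\log m/r)^2&\text{if }k\ge3\text{ and }r>\log m,
\end{cases}
\]
and $c,C>0$ depend only on $k$ and $d$. In particular, for $r=d$ the order of $R$ is $m^{(k-2)/d}$.
\end{thm}

Suppose that $f$ is a form of degree $d$ and that $f-\sum_j\lambda_jg_j\ge-\gamma$ on $\R^n$. Looking at the origin and at infinity, we get $\sum_j\lambda_j\le\gamma$ and $-f\le\sum_j\lambda_jh_j$. Applying the theorem to $\pm f$ therefore gives
\[
|f|\le\sum_j\lambda_jh_j\ \text{ on }\R^n,\qquad \sum_j\lambda_j\le Cm^{1-2/d}\max_K|f|,
\]
for suitable $\lambda_j\ge0$. The form (\ref{hadamard}) below shows that the order is optimal.

\begin{proof}
\emph{Upper estimates.} Normalize $f$ as in (\ref{up}) and let $X$ be feasible.

Suppose first that $k=2$. Obtain $X'\in K$ from $X$ by dividing the $j$th block by $\max\{1,\|X\|_j\}$, and put $X'':=X-X'$. For $z\ge1$ we have $T_t(z^{d/2})\ge T_t(z)\ge t^2(z-1)$. So (\ref{moments}) gives $\E\|X''\|_j^2\le t^{-4}$ for all $j$. If $B$ is the symmetric bilinear form of $f_2$, then
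\[
f(X)-f(X')=f_1(X'')+B(X'',X+X').
\]
Since $\|\E X''\|\le t^{-2}$, inequality (\ref{groth}) yields $|\E f(X)|\le1+Ct^{-2}$, as required.

Now let $k\ge3$. Since $\E X\in K$, and by (\ref{groth}), the forms $f_0,f_1,f_2$ contribute at most $C$ to $|\E f(X)|$. We claim that $|\E f_a(X)|\le Cm^{(a-2)/r}$ for $3\le a\le k$. This is Lemma \ref{sampling} below. It follows that
\begin{equation}\label{coarse}
R\le Cm^{(k-2)/r},
\end{equation}
which settles the case $r\le\log m$.

Suppose that $r>\log m$. If $2t<k$, then $r$ is bounded in terms of $k$ and $d$, and (\ref{coarse}) suffices. So assume that $2t\ge k$. Put $V_j:=\arccosh\max\{1,\|X\|_j\}$ and $V:=\max_jV_j$. We have $\cosh(2tV_j)-1\le2T_t(\|X\|_j^{d/2})^2$, so $\E\cosh(2tV)\le2m+1$. The extremal property of $T_k$, applied on the line through $X$, gives $|f(X)|\le\cosh(kV)$. For $0<\alpha\le1$ the function $\cosh v\mapsto\cosh(\alpha v)$ is increasing and concave, because its derivative $\alpha\sinh(\alpha v)/\sinh v$ is positive and nonincreasing. By Jensen's inequality,
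\[
|\E f(X)|\le\cosh\Big(\frac k{2t}\arccosh(2m+1)\Big)\le1+C\Big(\frac{\log m}r\Big)^2.
\]

\emph{Lower estimates.} For an integer $\ell\ge2$, define $z>1$ by $T_r(z)=2\ell-1$. Lagrange interpolation at the points $\eta_i:=\cos(i\pi/r)$ gives numbers $p_i>0$ such that
\[
\phi(z)=\sum_{i=0}^r(-1)^ip_i\phi(\eta_i)\qquad\text{whenever }\deg\phi\le r.
\]
Taking $\phi=1$ and $\phi=T_r$ shows that the $p_i$ with $i$ odd add up to $\ell-1$. Let $\eta$ be the random variable equal to $\eta_i$ with probability $p_i/(\ell-1)$, for $i$ odd. Then
\begin{equation}\label{hide}\phi(z)+(\ell-1)\E\phi(\eta)\ge0\quad\text{if $\deg\phi\le r$ and $\phi\ge0$ on $[-1,1]$}.
\end{equation}
The random vectors below have at most one nonzero coordinate in each block. On the corresponding axis, $\sigma_jg_j$ is a polynomial $\phi$ of this kind. Feasibility can therefore be checked one coordinate at a time.

Take $\ell=2$ and coordinates $y_1,y_2$ from different blocks. Let $f:=-(1-y_1)(1-y_2)$, so that $f_*=-4$ and $f^*=0$. Let $(y_1,y_2)$ be $(z,0)$, $(0,z)$, $(\eta,1)$ or $(1,\eta)$, each with probability $1/4$. This is feasible by (\ref{hide}), and $\E f=(z-1)/2$. Hence $R-1\ge(z-1)/8\ge1/(16r^2)$. This settles the case $k=2$, and also the cases $m=2,3$.

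Finally let $k\ge3$ and $m\ge4$. Let $\ell$ be the largest power of $2$ with $2\ell\le m$, and let $H_1,\dots,H_\ell\in\{\pm1\}^\ell$ be the rows of a Hadamard matrix. Choose coordinates $u_1,\dots,u_\ell,y_1,\dots,y_\ell$ from different blocks, and put
\begin{equation}\label{hadamard}
f:=\ell^{-2}\sum_{j=1}^\ell y_j^{k-2}\langle H_j,u\rangle^2.
\end{equation}
On $K$ we have $|f|\le|u|^2/\ell\le1$. Choose $J\in\{1,\dots,\ell\}$ uniformly, independently of $\eta$. Set $u:=H_J$, $y_J:=z$, and $y_j:=\eta$ for $j\ne J$. This is feasible by (\ref{hide}), and $f$ takes the constant value $z^{k-2}$. So $R-1\ge(z^{k-2}-1)/2$.

Since $\arccosh(2\ell-1)\ge\log(2\ell)\ge\log(m/2)\ge\frac12\log m$, we have
\[
z-1\ge\tfrac18(\log m/r)^2\qquad\text{and}\qquad z\ge\tfrac14m^{1/r}.
\]
The first inequality settles the case $r>\log m$. If $r\le\log m$, it gives $z\ge9/8$. Then $z^{k-2}-1\ge z^{k-2}/9$, and the second inequality finishes the proof.
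\end{proof}

It remains to prove the claim. We apply Theorem \ref{BT} to a random sample, in the spirit of Maurey's empirical method. The point is that a sample of size $m^{2/r}$ controls all $m$ blocks at once, with no logarithmic loss.

\begin{lemma}\label{sampling}
Let $F$ be a form of degree $a$, $3\le a\le r$, with $|F|\le1$ on $K$. Suppose that $X$ is finitely supported and that $\E\|X\|_j^r\le1$ for all $j$. Then $|\E F(X)|\le C_am^{(a-2)/r}$, where $C_a$ depends only on $a$.
\end{lemma}

\begin{proof}
Put $M:=m^{1/r}$. We first reduce to the case $\|X\|\le M$. Let $\rho:=\max\{1,\|X\|/M\}$. Then
\[
1\le\E\rho^a\le1+M^{-r}\sum_j\E\|X\|_j^r\le2.
\]
Replace $X$ by $X/\rho$, and change the probability measure by the density $\rho^a/\E\rho^a$. Since $a\le r$, the moment conditions are preserved. The value $\E F(X)$ is divided by $\E\rho^a$.

Now let $N:=\lceil M^2\rceil$, $p:=r/2\ge2$ and $\theta:=(p-1)N^{-1}\log N$. Note that $\theta N\ge\frac12\log m$. The function $z^{-1}\log z$ decreases for $z\ge e$. So for $e\le z\le N$ we have $e^{\theta z}\le z^{p-1}$, and hence
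\[
e^{\theta z}-1\le\theta ze^{\theta z}\le\theta z^p.
\]
Let $X_1,\dots,X_N$ be independent copies of $X$. Let $Z_{sj}$ be $\|X_s\|_j^2$ if this number is at least $e$, and $0$ otherwise. Then $Z_{sj}\le N$ and $\E Z_{sj}^p\le1$, so $\E e^{\theta Z_{sj}}\le1+\theta$. By Markov's inequality, for $v\ge0$,
\[
\Pr\Big[\sum_sZ_{sj}\ge(3+v)N\Big]\le e^{-(2+v)\theta N}\le m^{-1-v/2}.
\]
A union bound shows that $W:=\max_jN^{-1}\sum_s\|X_s\|_j^2$ satisfies $\Pr[W>6+v]\le2^{-v/2}$. Thus $\E W^{a/2}$ is bounded in terms of $a$ alone. By Theorem \ref{BT} and (\ref{polar}),
\[
N\,\E|F(X)|=\E\sum_s|F(X_s)|\le\frac{a^a}{a!}\,2^{(a-2)/2}K_G\,N^{a/2}\,\E W^{a/2}.
\]
Since $N\le2M^2$, the lemma follows.
\end{proof}

\section{Multipliers in all the variables}

The polynomial (\ref{hadamard}) is easily handled by multipliers in all the variables, since
\[
1-f=\ell^{-2}\sum_j(1-y_j^{k-2})\langle H_j,u\rangle^2+\ell^{-1}\sum_i(1-u_i^2).
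\]
For $k\le d$, this shows that Lasserre's bound of degree $d+2$ finds $f^*=1$ exactly, although the bound of degree $d$ is off by a factor at least $cm^{(k-2)/d}$. One might hope that such multipliers, of degree depending only on $k$ and $d$, always give a bounded relative error. They do not.

\begin{thm}\label{dense}
Let $r$ be a multiple of the even integer $d$.

(1) Suppose that $4\le d<k\le r$. For each $m\ge2$ there are a product of $m$ hyperellipsoids and a polynomial $f$ of degree at most $k$ with $R_r^+(f)\ge c\,m^{(k-d)/(3r)}$, where $c>0$ depends only on $k$ and $d$.

(2) Suppose that $r\ge5$. There are $\gamma>0$ and $m_0$, depending only on $r$, such that every product of $m\ge m_0$ hyperellipsoids carries a polynomial $f$ of degree $5$ with $R_r^+(f)\ge m^\gamma$. This includes the hypercube with the constraints $1-x_i^2\ge0$.
\end{thm}

We have $R_r^+(f)\le R_r(f)$. So for $k>d\ge4$, part (1) and (\ref{coarse}) show that the worst value of $R_r^+(f)$, over all products of $m$ hyperellipsoids, stays bounded if and only if $r/\log m$ stays bounded away from $0$.

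\begin{proof}
We use the following construction, which is justified in Lemma \ref{gadget} below. Let $d\ge4$, $r\ge2$, and let $\ell$ be an integer with $z:=\ell^{1/r}/1200\ge1$. Consider variables $w$, divided into $d\ell^2$ groups $w_G$ of size $D:=\ell^{d-1}$, and put $\Gamma(w):=\frac1d\sum_G|w_G|^d$. We claim that there are forms $q_i(w)$, $1\le i\le\ell^3$, of degree $d$ and with nonnegative coefficients, such that $\sum_i|q_i|\le\Gamma$, and a finitely supported random point $(w,y)$, $y\in\R^{\ell^3}$, such that:
\begin{enumerate}
\item[(a)] each $w_G$ is a multiple of a coordinate vector, and $\Gamma(w)\le2$;
\item[(b)] $\E[(1-y_i^2)\sigma(w,y)]\ge0$ for every $i$ and every nonnegative polynomial $\sigma$ of degree at most $r-2$;
\item[(c)] $\E\sum_iy_i^\kappa q_i(w)\ge z^\kappa/12-2$ for every integer $\kappa\ge1$.
\end{enumerate}
Since $1-y_i^d=(1-y_i^2)(1+y_i^2+\dots+y_i^{d-2})$, property (b) gives the inequalities needed in (\ref{low}) for a constraint $1-y_i^d\ge0$.

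(1) Let $\ell$ be the largest power of $2$ with $\ell^3<m$. Then $z\ge m^{1/(3r)}/2400$. We may assume that $z\ge48$, because $R_r^+(f)\ge1$ always. Substitute $w_G=Hv_G/D$, where $H$ is a Hadamard matrix of order $D$. Then
\[
|w_G|^d=(|v_G|^2/D)^{d/2}\le D^{-1}\sum_iv_{G,i}^d,
\]
with equality when $w_G$ is a multiple of a coordinate vector. Let $K$ be the product of the hyperellipsoid $\sum_{G,i}v_{G,i}^d\le2dD$, the intervals $y_i^d\le1$, and enough unused intervals to make $m$ factors. The polynomial $f:=\sum_iy_i^{k-d}q_i(w)$ satisfies $|f|\le2$ on $K$. By (a), the random point lies in the first factor. By (b), (c) and (\ref{low}), we get $R_r^+(f)\ge z^{k-d}/96$.

(2) Apply the claim with $4$ in place of $d$ and $3r$ in place of $r$, taking $\ell$ so large that $z\ge60$. By (a) and (c), the polynomial $P:=\sum_iy_iq_i(w)-\Gamma(w)$ has positive expectation. It is homogeneous of degree $4$ in $w$.

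We first move $w$ to a sphere. For small $\varepsilon>0$ put
\[
\tilde w:=\frac{(1-\varepsilon^2|w|^2,\ 2\varepsilon w)}{1+\varepsilon^2|w|^2},
\]
a unit vector, and change the probability measure by a density proportional to $(1+\varepsilon^2|w|^2)^r$. Multiplication by this factor turns a nonnegative $\sigma(\tilde w,y)$ of degree at most $r-2$ into a nonnegative polynomial in $(w,y)$ of degree at most $3r-2$. So (b) holds for $(\tilde w,y)$ and the original $r$. Regard $q_i$, $\Gamma$ and $P$ as polynomials in $\tilde w$ which ignore its first coordinate. Then $\E P(\tilde w,y)/(16\varepsilon^4)$ tends to the previous expectation as $\varepsilon\to0$. Fix $\varepsilon$ so that $\delta:=\E P(\tilde w,y)>0$.

Put $y_0:=1$ and $q_0:=|\tilde w|^4-\Gamma$. The form $q_0$ also has nonnegative coefficients, and
\[
\sum_{i\ge0}|q_i|\le|\tilde w|^4,\qquad \E\sum_{i\ge0}y_iq_i(\tilde w)=1+\delta.
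\]

Next we take tensor powers. Let $A_i$ be the symmetric tensor of $q_i$ and let $A:=\sum_{i\ge0}A_i$. By Banach's theorem \cite{Ban}, the norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. So $A$ has norm at most $1$. It is well known that this norm is submultiplicative for nonnegative tensors. Indeed, if $A'$ has norm at most $1$ and $W^b_\alpha$ are the rows of matrices $W^b$, then
\[
|(A\otimes A')(W^1,\dots,W^4)|\le\sum_{\alpha_1,\dots,\alpha_4}A_{\alpha_1\dots\alpha_4}\prod_b|W^b_{\alpha_b}|\le\prod_b|W^b|.
\]
Since all the $A_i$ are nonnegative, it follows that the quintic
\[
F(W,Y):=\sum_{i_1,\dots,i_N}Y_{i_1\dots i_N}\,(A_{i_1}\otimes\dots\otimes A_{i_N})(W,W,W,W)
\]
satisfies $|F|\le|W|^4$ whenever all entries of $Y$ lie in $[-1,1]$.

Take independent copies $(\tilde w^{(s)},y^{(s)})$, $s=1,\dots,N$. Put $W:=\bigotimes_s\tilde w^{(s)}$ and $Y:=\bigotimes_sy^{(s)}$. Then $\E F(W,Y)=(1+\delta)^N$. Also,
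\[
1-Y_{i_1\dots i_N}^2=\sum_{s=1}^N\big(1-(y^{(s)}_{i_s})^2\big)\prod_{s'<s}(y^{(s')}_{i_{s'}})^2.
\]
When all copies but the $s$th are fixed, $(W,Y)$ is an affine function of the $s$th. Hence (b) holds for $(W,Y)$.

Finally we pass to the hypercube. For some $\Lambda\ge 2$ depending only on $r$, the dimension $n'$ of $W$, the dimension of $Y$ and the number of values of $W$ are all at most $\Lambda^N$. For a random orthogonal matrix $O$ and a unit vector $W$, each coordinate of $OW$ exceeds $\beta/\sqrt{n'}$ in absolute value with probability at most $2e^{-\beta^2/2}$. So for some $O$, and some $\beta$ of order $\sqrt{N\log\Lambda}$, all values of $V:=\sqrt{n'}\,OW/\beta$ lie in $[-1,1]^{n'}$. The quintic $f(V,Y):=F(O^{\mathsf T}V/\sqrt{n'},Y)$ is bounded by $1$ on the hypercube, and $\E f=(1+\delta)^N/\beta^4$.

Choose $N$ maximal with $2\Lambda^N\le m$. Place the variables of $f$ in different blocks, and set all other coordinates of the random point to zero. Then (\ref{low}) gives $R_r^+(f)\ge(1+\delta)^N/(2\beta^4)$, which proves (2).
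\end{proof}

In the construction, each $y_i$ leaves $[-1,1]$ only rarely, and a multiplier would have to detect this event. We hide it from monomials of low degree. Monomials of high degree are made small by spreading $w$ over many groups.

\begin{lemma}\label{gadget}
Forms $q_i$ and a random point with the properties claimed above exist.
\end{lemma}

\begin{proof}
Label the edges of the complete graph on $\{1,\dots,d\}$ by elements of $\mathbb Z/\ell$. For a labeling $\omega$, let $\omega_a\in(\mathbb Z/\ell)^{d-1}$ be the labels at the vertex $a$, and let $J(\omega)$ be the sum of all labels. For $\xi=(\xi^1,\dots,\xi^d)\in(\R^D)^d$ and $j\in\mathbb Z/\ell$, put
\[
Q_j(\xi):=\sum_{J(\omega)=j}\ \prod_{a=1}^d\xi^a_{\omega_a}.
\]
Apply Cauchy--Schwarz to the sum over one edge label at a time (this is a case of Finner's inequality \cite{Fin}). We get $\sum_j|Q_j(\xi)|\le\prod_a|\xi^a|\le\frac1d\sum_a|\xi^a|^d$. Write $w=(w_b)_{1\le b\le\ell^2}$ with $w_b\in(\R^D)^d$. Take the indices $i$ to be the pairs $(b,j)$, and put $q_{b,j}(w):=Q_j(w_b)$.

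Let $\xi:=(\epsilon_1e_{\omega_1},\dots,\epsilon_de_{\omega_d})$, where $\omega$ and the signs $\epsilon_a$ are uniform and independent. Put $J:=J(\omega)$ and $\epsilon:=\prod_a\epsilon_a$. Then $Q_J(\xi)=\epsilon$ and $Q_j(\xi)=0$ for $j\ne J$. Moreover,
\begin{equation}\label{blind}
\E[\psi(\xi)\mid J=j]\text{ does not depend on $j$ if }\deg\psi<2d-2.
\end{equation}
Indeed, a monomial has conditional expectation zero unless it has even degree in each $\xi^a$. In that case it omits at least two of the $\xi^a$. The label of the edge joining two omitted vertices makes $J$ independent of the monomial.

Let $\Theta$ be the set of $r+1$ equally spaced points from $-\frac12$ to $\frac12$. The coefficients of each Lagrange basis polynomial for $\Theta$ have absolute sum at most $(3/2)^r(2e)^r$. Since $r+1\le2^r$, every $\phi=\sum_{s\le r}\phi_su^s$ satisfies
\begin{equation}\label{coeff}
\sum_s|\phi_s|\le17^r\avg_\Theta|\phi|.
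\end{equation}

For each $b$, take a copy $(\xi_b,J_b,\epsilon_b)$ of $(\xi,J,\epsilon)$, a fair coin $c_b\in\{0,1\}$, and uniform elements $\zeta_{b,j}$ of $\Theta$. Take also uniform elements $\eta,\eta'$ of $\Theta$ and a uniform index $b'$. All these choices are independent. Call $(b,j)$ \emph{active} if $c_b=1$, $\epsilon_b=1$ and $J_b=j$. Let $y(u)$ have the coordinate $u$ at the active pairs and $\zeta_{b,j}$ at the other pairs. Put $\tau:=\ell^{-2/d}$ and $w_b:=\tau\xi_b$. Obtain $w'$ from $w$ by replacing $w_{b'}$ with $\eta'\xi_{b'}$. Our random point is one of
\[
X_1:=(w,y(z)),\qquad X_2:=(w,y(\eta)),\qquad X_3:=(w',y(\eta)),
\]
each with probability $1/3$.

Property (a) is clear, since $\Gamma(w)=\ell^2\tau^d=1$. At $X_1$ the sum in (c) equals $\ell^{-2}\sum_b\epsilon_by_{b,J_b}^\kappa$, which has expectation at least $z^\kappa/4-1$. At $X_2$ and $X_3$ it is at least $-2$. This proves (c).

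For (b), fix $(b,j)$ and $\sigma$. We have $1-y_{b,j}^2\ge3/4$, except at $X_1$ when $(b,j)$ is active. It therefore suffices to show that
\[
\Delta:=(z^2-1)\,\E[\sigma(X_1)\mathbf 1_{(b,j)\text{ active}}]\le\tfrac34\big(\E\sigma(X_2)+\E\sigma(X_3)\big).
\]
Applying (\ref{coeff}) to $u\mapsto\sigma(w,y(u))$ gives
\[
\Delta\le\frac{(17z)^r}{4\ell}\,\E[\sigma(X_2)\mid(b,j)\text{ active}].
\]
For $j'\in\mathbb Z/\ell$, let $p_{j'}(u)$ be the expectation of $\sigma(X_2)$, with $w_b$ replaced by $u\xi_b$, conditional on $c_b=0$ and $J_b=j'$. This is a nonnegative polynomial in $u$. Let $p$ be the mean of the $p_{j'}$.

Start from the conditions $c_b=0$, $J_b=j$, and condition further on the event $\epsilon_b=1$, $\zeta_{b,j}=\eta$. This event has probability $1/(2r+2)$. The resulting law of $X_2$ is its law given that $(b,j)$ is active. So the conditional expectation in the last display is at most $(2r+2)p_j(\tau)$.

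Given $c_b=0$, the vector $\xi_b$ is independent of all other coordinates of $X_2$. Hence (\ref{blind}) shows that $p_j-p$ is divisible by $u^{2d-2}$. Also $|p_j-p|\le\ell p$ and $\tau^{2d-2}\le\ell^{-3}$. By (\ref{coeff}),
\[
p_j(\tau)\le p(\tau)+17^r\ell^{-2}\avg_\Theta p\le2\,\E\sigma(X_2)+2\cdot17^r\,\E\sigma(X_3).
\]
The last step keeps only the event $c_b=0$ in $X_2$, and the event $c_b=0$, $b'=b$ in $X_3$. Altogether,
\[
\Delta\le\frac{(r+1)(289z)^r}{\ell}\big(\E\sigma(X_2)+\E\sigma(X_3)\big),
\]
and the first factor equals $(r+1)(289/1200)^r\le3/4$.
\end{proof}

\section{Relative error for convex forms}

Now let $h_1,\dots,h_m$ be arbitrary convex forms of even degree $d$, and assume that $K:=\{x: h_j(x)\le1,\ j=1,\dots,m\}$ is compact. Every intersection of concentric hyperellipsoids, with arbitrary axes, is of this form. Define $L_d$ and $R_d$ with constant multipliers, so that feasibility means $\E h_j(X)\le1$ for all $j$. Each $\|\cdot\|_j:=h_j^{1/d}$ is a seminorm. Lemma \ref{duality} and (\ref{low})--(\ref{polar}) remain valid, with the same proofs.

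\begin{thm}\label{convex}
Let $m\ge2$ and $2\le k\le d$.

(1) $R_d(f)\le Cm^{(k-2)/d}\log m$ for every nonconstant $f$ with $\deg f\le k$.

(2) There are convex forms $h_1,\dots,h_m$, each a $d$th power of a linear form, and a polynomial $f$ of degree at most $k$, such that $R_d(f)\ge c\,m^{(k-2)/d}\log m$.

\noindent Here $c,C>0$ depend only on $k$ and $d$.
\end{thm}

The case $k=d=2$ is the result of \cite{NRT}, and for $k=2$ we follow the same ideas.

\begin{proof}
(1) Normalize $f$ and let $X$ be feasible. Put $p:=d\lceil\log m\rceil$, so that $m^{1/p}\le e$ and $p\le3d\log m$. For independent random signs $\epsilon_s$ and fixed vectors $x_s$,
\begin{equation}\label{type}
\Big(\E\Big\|\sum_s\epsilon_sx_s\Big\|_j^p\Big)^{1/p}\le e\sqrt p\,\Big(\sum_s\|x_s\|_j^2\Big)^{1/2}.
\end{equation}
To see this, expand the form $h_j^{p/d}$ multilinearly. All mixed moments of the signs are nonnegative, so (\ref{polar}) bounds the expectation by $e^p\,\E(\sum_s\epsilon_s\|x_s\|_j)^p$. Then apply Khintchine's inequality.

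As before, $f_0$ and $f_1$ contribute at most $C$. Suppose that $X$ takes the values $x_s$ with probabilities $\pi_s$, and put $S:=\sum_s\epsilon_s\sqrt{\pi_s}\,x_s$. Then $\E f_2(X)=\E f_2(S)$. By (\ref{type}),
\[
|\E f_2(X)|\le C\Big(\sum_j\E\|S\|_j^p\Big)^{2/p}\le C\log m.
\]

Now let $3\le a\le k$, so that $d\ge4$, and put $M:=m^{1/d}$. By the first step in the proof of Lemma \ref{sampling}, we may assume that $\|X\|\le M$. Take $N:=\lceil M^2/\log m\rceil$ independent copies $X_s$ of $X$. Independently for each $s$, choose signs $\epsilon_s^1,\dots,\epsilon_s^a$ uniformly subject to their product being $1$. Put $S^b:=\sum_s\epsilon_s^bX_s$. The expectation of $\prod_b\epsilon^b_{s_b}$ is $1$ if $s_1=\dots=s_a$, and $0$ otherwise. If $B$ is the symmetric multilinear form of $f_a$, then H\"older's inequality gives
\begin{equation}\label{sum}
N|\E f_a(X)|=|\E B(S^1,\dots,S^a)|\le C\,\E\|S^1\|^a.
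\end{equation}

Fix $j$. Let $A$ be the number of $s$ with $\|X_s\|_j>M^{3/4}$, and let $V$ be the sum of $\|X_s\|_j^2$ over the other $s$. Then $\E A\le NM^{-3d/4}\le3m^{-1/4}$ and $\E V\le N$. If $Z$ is a sum of independent variables with values in $[0,\beta]$, then $\E e^{\theta Z/\beta}\le\exp(e^\theta\E Z/\beta)$ for $\theta>0$. Therefore
\[
(\E Z^p)^{1/p}\le\frac{\beta p}\theta\exp\Big(\frac{e^\theta\,\E Z}{\beta p}\Big).
\]
Use this for $A$ with $\beta=1$ and $\theta=\frac14\log m$, and for $V$ with $\beta=M^{3/2}+N/p$ and $\theta=1$. We obtain
\[
(\E A^p)^{1/p}\le C,\qquad (\E V^p)^{1/p}\le C(pM^{3/2}+N)\le CM^2/p.
\]
Conditionally on the $X_s$, (\ref{type}) bounds the $L_p$ norm of $\|S^1\|_j$ by $MA+e\sqrt{pV}$. Hence $\E\|S^1\|_j^p\le(CM)^p$, and summing over $j$ gives $\E\|S^1\|^a\le CM^a$. By (\ref{sum}), $|\E f_a(X)|\le CM^{a-2}\log m$.

(2) We may assume that $m$ is large. Since constraints may be repeated, it is enough to use at most $m$ of them. Let $\mathcal N_b$ be a $\frac12$-net of the unit sphere in $\R^b$ with at most $5^b$ points, and put $c_0:=(d-1)!!+1$.

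For $k=2$, take $b:=\lfloor\log_5m\rfloor$, the forms $\langle\theta,x\rangle^d/c_0$ with $\theta\in\mathcal N_b$, and $f:=|x|^2$. Then $f\le C$ on $K$. The uniform distribution on $\{\pm1\}^b$ is feasible and gives $\E f=b$.

For $k\ge3$, put $\ell:=\lfloor m/2\rfloor$, $b:=\lfloor\frac1{20}\log_5\ell\rfloor$ and $q:=\lceil\ell^{5/6}\rceil$. Let $n$ be the least multiple of $b$ exceeding $\ell^{9/10}$. Divide the coordinates into groups of size $b$. Let $\mathcal A$ consist of the vectors $\sqrt n\,\theta$, $\theta\in\mathcal N_b$, placed in any one group. Then $\mathcal A$ has at most $\ell$ elements. Choose $v_1,\dots,v_\ell$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. With probability tending to $1$, the following hold:
\begin{enumerate}
\item[(i)] $|\langle v_i,v_j\rangle|\le\ell^{-2/5}$ for $i\ne j$;
\item[(ii)] $\ell^{-1}\sum_j\langle\alpha,v_j\rangle^d\le c_0$ for all $\alpha\in\mathcal A$;
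\item[(iii)] $\sum_{j\in S}\langle v_j,x\rangle^2\le36|x|^2$ for all $x$ and all sets $S$ of size $q$.
\end{enumerate}
Properties (i) and (ii) follow from Hoeffding's inequality. In (ii), the terms lie in $[0,b^{d/2}]$ and have mean at most $c_0-1$. For (iii), fix unit vectors $x\in\R^n$ and $\lambda\in\R^S$. Then $\sum_{j\in S}\lambda_j\langle v_j,x\rangle$ exceeds $3$ with probability at most $e^{-9n/2}$. There are at most $\ell^q9^{q+n}$ choices of $S$ and of $x,\lambda$ from $\frac14$-nets. The operator norm is at most twice the maximum over these nets, and (iii) follows.

Fix such vectors. Take the forms $\frac\ell2\langle v_j,x\rangle^d$ and $\langle\alpha,x\rangle^d/c_0$, and let $f:=\sum_j\langle v_j,x\rangle^k$. By (i) and (ii), the uniform distribution on the $v_j$ is feasible. By (i), $f(v_j)\ge1/2$ for all $j$.

Let $x\in K$. Each group of coordinates of $x$ has Euclidean norm at most $C/\sqrt n$, so $|x|^2\le C/b$. Also $|\langle v_j,x\rangle|\le(2/\ell)^{1/d}$ for all $j$. Separate the $q$ largest of the numbers $|\langle v_j,x\rangle|$ from the rest, and apply (iii). This gives
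\[
|f(x)|\le36|x|^2(2/\ell)^{(k-2)/d}+\ell\,(36|x|^2/q)^{k/2}\le C\ell^{-(k-2)/d}/b,
\]
because $1-5k/12\le-(k-2)/4\le-(k-2)/d$. Now (\ref{low}) completes the proof.
\end{proof}

\begin{rem}\

(1) Convexity cannot be dropped from Theorem \ref{convex}. If $d\ge4$ and the $h_j$ are only nonnegative, the worst order is $m^{k/d}$. The upper estimate follows from $\E\max_jh_j(X)\le m$. For the lower estimate take $n=m-1$, $h_j=x_j^d$ for $j<m$, $h_m=\Lambda\sum_{i\ne j}x_i^2x_j^{d-2}$ and $f=\sum_jx_j^k$. Then $\max_K|f|\to1$ as $\Lambda\to\infty$, while the uniform distribution on the points $n^{1/d}e_j$ is feasible.

(2) The lower estimates in Theorem \ref{product} use only that each $\sigma_jg_j$ is a polynomial of degree at most $r$ in the $j$th block which is nonnegative on the $j$th hyperellipsoid. So they are unaffected by adding valid inequalities of degree at most $r$ to the individual factors.

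(3) Theorem \ref{dense} is less precise than Theorems \ref{product} and \ref{convex}. We do not know the exact exponent of $m$ for $R_r^+$ when $r>d$. Nor do we know whether, for polynomials of degree $3$ or $4$, some fixed $r$ keeps $R_r^+$ bounded.
\end{rem}

\end{document}
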